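\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Riccati Criterion for Stabilization of Linear
Mean-field Systems, with a Correction for Singular Control Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a criterion of Qi and Zhang for linear continuous-time
mean-field systems. It asserts that, given exact detectability (exact
observability), mean square stabilizability is equivalent to the existence of
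a unique positive semi-definite (positive definite) solution of a coupled
algebraic Riccati equation (ARE). We give a short self-contained proof for
positive semi-definite state weights and positive definite control weights.

The solution is found by maximizing the trace subject to a linear matrix
inequality. The key step is that a feasible point which is not a solution can
be increased by an explicit deterministic Lyapunov integral. No maximum
principle, Riccati differential equation, Newton iteration, duality theorem or
Perron--Frobenius theorem is needed.

The original statement also allows singular control weights. Two examples show
that three of its four implications are then false, and we prove the fourth.
Our proof also gives a corrected criterion for all positive semi-definite
weights: if the system is detectable under every constant feedback, then the
ARE has a positive semi-definite solution exactly when the system is
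stabilizable and a kernel condition holds.
\end{abstract}

\begin{IEEEkeywords}
Mean-field systems, stabilization, algebraic Riccati equation, exact
detectability.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns the stabilization of linear stochastic differential
equations that contain the expectations of the state and of the control. The
linear quadratic (LQ) problem for such systems was treated by Yong \cite{yong}
on a finite horizon and by Huang, Li and Yong \cite{hly} on an infinite
horizon. Qi and Zhang \cite[Theorems 3 and 4]{qz} then characterized
stabilizability by a coupled ARE, assuming exact detectability or exact
observability.\footnote{All comments and statement numbers refer to the arXiv
text \cite{qz}. We make no claim about the wording of the journal version
\cite{qzw}.} They derive a maximum principle, solve a forward-backward
equation, pass to the limit in a Riccati differential equation, and split the
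closed loop into an observable and an unobservable part.

Other routes pass through the theory without mean-field terms. Recently Sun,
Yuan and Zuo \cite{syz} reduced mean-field stabilizability from random initial
states to that of two ordinary systems. For an ordinary stochastic system, the
ARE is solved by a limit of finite horizon problems \cite{acmz,sy,lqz}, by
Newton iteration \cite{wonham,dammbook}, or by semi-definite programming and
its duality theory \cite{az,yzz}. Stability of the closed loop can then be
read from an eigenmatrix test, which rests on the Perron--Frobenius theory of
positive operators \cite{damm}; see also \cite{zc,zzc}.

The proof given here uses none of these results. It consists of It\^o's
formula and three short lemmas. Firstly, stabilizability bounds the positive
semi-definite solutions of a linear matrix inequality. Secondly, under a
kernel condition which is automatic for positive definite control weights, a
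solution of the inequality that does not solve the ARE can be increased. A
point of maximal trace therefore solves the ARE. Finally, a detectable
feedback with finite cost is stabilizing.

One point about the scope must be made plainly. In \cite{qz} the control
weights $R$ and $R+\bar R$ are only positive semi-definite. In that generality
the criterion is false, so it cannot be proved as printed. We prove a
corrected theorem for positive semi-definite weights (Theorem~\ref{t1}). It
yields both theorems of \cite{qz} in full when $R>0$ and $R+\bar R>0$
(Theorem~\ref{t2}). For singular weights we also settle each of the four
original implications: one is true (Theorem~\ref{t3}) and three are false.

Section II records a finite horizon identity. Section III formulates the
infinite horizon problem and states the results. Section IV contains the
examples, and Section V concludes. The proofs are in the Appendices.

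\textbf{Notations}: A prime denotes the transpose and $\dag$ the
Moore--Penrose inverse. A bold letter $\bP=(P_1,P_2)$ is a pair of symmetric
$n\times n$ matrices. Pairs are ordered componentwise,
$\tr\bP=\tr P_1+\tr P_2$, and $\bI=(I_n,I_n)$. The index $i$ takes the values
$1,2$. We put $A_1=A$, $A_2=A+\bar A$, and likewise for $B,C,D,Q,R$. For a
random vector $\xi$, we put $\xi^{(1)}=\xi-E\xi$ and $\xi^{(2)}=E\xi$. The
process $W_t$ is a scalar $\mathcal F_t$-Brownian motion. As in \cite{qz},
initial states may be random, and we let $\mathcal F_0$ carry a random sign
$\sigma=\pm1$ with $E\sigma=0$.

\section{A Finite Horizon Identity}

Consider the system
\begin{align}\label{sys}
dx_t={}&(Ax_t+\bar AEx_t+Bu_t+\bar BEu_t)dt\notag\\
&+(Cx_t+\bar CEx_t+Du_t+\bar DEu_t)dW_t
\end{align}
with constant coefficients, $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The
initial state $x_0$ is $\mathcal F_0$-measurable and square integrable. A
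control is a progressively measurable process with
$E\int_0^T|u_t|^2dt<\infty$ for every $T$. The cost up to time $T$ is
$J_T=\int_0^T\ell_t\,dt$, where
\begin{align*}
\ell_t&=E[x_t'Qx_t+u_t'Ru_t]+(Ex_t)'\bar QEx_t+(Eu_t)'\bar REu_t\\
&=\sum_iE\big[x_t^{(i)\prime}Q_ix_t^{(i)}+u_t^{(i)\prime}R_iu_t^{(i)}\big].
\end{align*}
The following assumption is in force throughout.

\begin{assumption}\label{a1}
$Q_i\ge0$ and $R_i\ge0$ for $i=1,2$.
\end{assumption}

For a pair $\bP$, let $V_{\bP}(\xi)=\sum_iE[\xi^{(i)\prime}P_i\xi^{(i)}]$.
Then $V_{\bI}(\xi)=E|\xi|^2$. The function $V_{\bP}$ determines $\bP$, because
\begin{equation}\label{test}
V_{\bP}(\sigma a)=a'P_1a,\qquad V_{\bP}(a)=a'P_2a\qquad(a\in\mathbb R^n).
\end{equation}
Define two quadratic forms on $\mathbb R^n\times\mathbb R^m$ by
\begin{align}\label{form}
\Lambda_i(\bP;a,v)={}&a'Q_ia+v'R_iv+2a'P_i(A_ia+B_iv)\notag\\
&+(C_ia+D_iv)'P_1(C_ia+D_iv).
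\end{align}
The drift of $x^{(i)}$ is $A_ix^{(i)}+B_iu^{(i)}$. Only $x^{(1)}$ has a
diffusion coefficient, namely $\sum_i(C_ix^{(i)}+D_iu^{(i)})$. The first term
of this sum is centered and the second is deterministic, so their cross term
has mean zero. Hence It\^o's formula gives, for every pair $\bP$ and every
control,
\begin{align}\label{ito}
&J_T+V_{\bP}(x_T)-V_{\bP}(x_0)\notag\\
&\qquad=\int_0^T\sum_iE\Lambda_i(\bP;x_t^{(i)},u_t^{(i)})\,dt .
\end{align}

\begin{definition}
A pair $\bP\ge0$ is a subsolution if both forms $\Lambda_i(\bP;\cdot,\cdot)$
are nonnegative.
\end{definition}

Since \eqref{form} is affine in $\bP$, the subsolutions form a closed convex
set, and this set contains $0$. By \eqref{ito}, a subsolution satisfies, for
every control,
\begin{equation}\label{diss}
V_{\bP}(x_0)\le J_T+V_{\bP}(x_T).
\end{equation}

\section{Infinite Horizon Control and Stabilization}

\subsection{Problem Formulation}

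Let $J=\int_0^\infty\ell_t\,dt\in[0,\infty]$. A \emph{gain} is a pair
$L=(L_1,L_2)$ of constant $m\times n$ matrices. It acts by
$Lx=L_1x^{(1)}+L_2x^{(2)}$.

\begin{definition}\label{dstab}
A control is stabilizing for $x_0$ if $E|x_t|^2\to0$. System \eqref{sys} is
(mean square) stabilizable if every $x_0$ has a stabilizing control. A gain
$L$ is stabilizing if $u=Lx$ is stabilizing for every $x_0$.
\end{definition}

This notion of stabilizability does not ask for a feedback. Whenever we prove
stabilizability, we produce a gain under which $E|x_t|^2$ decays
exponentially. The results therefore also hold if stabilizability is defined
by constant feedbacks or by controls of finite energy.

\begin{definition}\label{ddet}
A gain $L$ is detectable if every trajectory with $u=Lx$ and $J=0$ satisfies
$E|x_t|^2\to0$. It is observable if every such trajectory has $x_0=0$. The
system is exactly detectable (exactly observable) if the gain $L=0$ is
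detectable (observable).
\end{definition}

An observable gain is detectable. For $u=0$, the condition $J=0$ says that the
output $(Q_1^{1/2}x_t^{(1)},Q_2^{1/2}x_t^{(2)})$ vanishes a.s.\ for all
$t\ge0$. Thus the corresponding hypotheses of \cite{qz}, which are phrased on
intervals $[0,T]$, imply ours.

\begin{problem}\label{p1}
Decide whether \eqref{sys} is stabilizable and, if so, find a stabilizing
control that minimizes $J$.
\end{problem}

\subsection{Solution to Problem \ref{p1}}

With a pair $\bP$ we associate the matrices
\begin{align*}
\Upsilon_i&=R_i+D_i'P_1D_i,\qquad M_i=B_i'P_i+D_i'P_1C_i,\\
K_i&=-\Upsilon_i^\dag M_i,\\
\Delta_i&=Q_i+A_i'P_i+P_iA_i+C_i'P_1C_i-M_i'\Upsilon_i^\dag M_i .
\end{align*}
The coupled ARE, with its regularity condition, is
\begin{equation}\label{are}
\Delta_i=0,\qquad\Upsilon_i\Upsilon_i^\dag M_i=M_i,\qquad i=1,2 .
\end{equation}
This is \cite[(31)--(33)]{qz} with $P_1=P$ and $P_2=P+\bar P$; the equation
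$\Delta_2=0$ is the sum of (31) and (32) there. The controller and the optimal
cost of \cite{qz} are
\begin{align}
u_t&=Kx_t=K_1x_t+(K_2-K_1)Ex_t,\label{ctrl}\\
V_{\bP}(x_0)&=E(x_0'Px_0)+(Ex_0)'\bar PEx_0.\label{cost}
\end{align}

Under the regularity condition, completing the square gives
\begin{equation}\label{square}
\Lambda_i(\bP;a,v)=a'\Delta_ia+(v-K_ia)'\Upsilon_i(v-K_ia).
\end{equation}
Every subsolution satisfies that condition. Indeed, if $\Upsilon_iv=0$, then
$s\mapsto\Lambda_i(\bP;a,sv)$ is affine and nonnegative, so its slope
$2v'M_ia$ vanishes for all $a$. Consequently a subsolution has $\Delta_i\ge0$,
and the positive semi-definite solutions of \eqref{are} are the subsolutions
with $\Delta_1=\Delta_2=0$. We shall also use the kernel condition
\begin{equation}\label{ker}
\ker\Upsilon_i\subset\ker B_i,\qquad i=1,2 .
\end{equation}
If $R_1,R_2>0$, it holds for every $\bP\ge0$.

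The three lemmas are as follows.

\begin{lemma}\label{l1}
If \eqref{sys} is stabilizable, the set of subsolutions is bounded.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{lemma}\label{l2}
Let $\bP$ be a subsolution that satisfies \eqref{ker} and does not solve
\eqref{are}. Then there is a nonzero pair $\bH\ge0$ such that
\begin{equation}\label{up}
\Lambda_i(\bP+\bH;a,v)\ge a'H_ia\quad\text{for all }i,a,v.
\end{equation}
In particular, $\bP+\bH$ is a subsolution of larger trace.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}\label{l3}
Let $L$ be a detectable gain. Then every control with $J<\infty$ and
$E\int_0^\infty|u_t-Lx_t|^2dt<\infty$ is stabilizing. Moreover, under any
stabilizing gain, $E|x_t|^2$ decays exponentially.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

We can now state the main results.

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold and let every gain be detectable. Then
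\eqref{are} has a positive semi-definite solution if and only if \eqref{sys}
is stabilizable and some subsolution satisfies \eqref{ker}.

In that case the positive semi-definite solution $\bP$ is unique, and the
controller \eqref{ctrl} is exponentially stabilizing with cost \eqref{cost}.
It minimizes $J$ among all controls that are stabilizing or satisfy
$E\int_0^\infty|u_t|^2dt<\infty$. If every gain is observable, then $\bP>0$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\begin{theorem}\label{t2}
Let $Q\ge0$, $Q+\bar Q\ge0$, $R>0$ and $R+\bar R>0$.
\begin{enumerate}
\item An exactly detectable system \eqref{sys} is stabilizable if and only if
\eqref{are} has a unique positive semi-definite solution.
\item An exactly observable system \eqref{sys} is stabilizable if and only if
\eqref{are} has a unique positive definite solution.
\end{enumerate}
When these equivalent conditions hold, \eqref{ctrl} is exponentially
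stabilizing and minimizes $J$ among all controls, and the minimum is
\eqref{cost}.
\end{theorem}
\begin{proof}
The subsolution $0$ satisfies \eqref{ker}. Since $J=0$ forces $u=0$, every
gain inherits detectability or observability from the gain $0$. Finally,
$J<\infty$ forces $E\int_0^\infty|u_t|^2dt<\infty$. Now apply
Theorem~\ref{t1}.
\end{proof}

One implication of Theorem \ref{t2} needs no correction for singular weights.
The next result is not used in the two theorems above.

\begin{theorem}\label{t3}
Let Assumption \ref{a1} hold and let \eqref{are} have exactly one positive
definite solution. Then \eqref{ctrl} is exponentially stabilizing, has cost
\eqref{cost}, and minimizes $J$ among stabilizing controls. If the system is
exactly detectable, it also minimizes $J$ among controls with
$E\int_0^\infty|u_t|^2dt<\infty$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
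The argument draws on earlier work in the following ways.
\begin{itemize}
\item The splitting into $x-Ex$ and $Ex$ and the identity \eqref{ito} are
standard \cite{yong,hly,qz}. Inequality \eqref{diss} is the dissipation
inequality of Willems \cite{willems}. Trace maximization was used for
stochastic AREs in \cite{ae,az,yzz} and for mean-field AREs in \cite{hly}.
\item Showing that a maximal subsolution is a solution is the pattern of
Perron's method, and subsolutions of stochastic Riccati equations appear in
\cite{du}. The simplification offered here is the explicit increment of
Lemma~\ref{l2}, which we have not seen elsewhere. It ignores the noise and the
coupling, since both can only help, and it needs no stabilizing gain to start
from.
\item Feasibility of the matrix inequality is a known hypothesis for singular
and indefinite weights \cite{az,acmz}. The closest to ours is in \cite{lqz},
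where there are no mean-field terms and
$\ker\Upsilon\subset\ker B\cap\ker D$ is assumed. In Theorem \ref{t1} the
kernel condition is also necessary.
\item Inequality \eqref{contract} in the proof of Lemma \ref{l3} is a form of
the detectability notion of Anderson and Moore \cite{am}; see \cite{lwzd} for
stochastic systems. It replaces both the block decomposition of \cite{qz} and
the eigenmatrix test of \cite{damm}.
\item The equivalence of open-loop and feedback stabilizability, in the $L^2$
sense, is known \cite{sy,syz}. It is not assumed here.
\end{itemize}
\end{remark}

\section{Examples}

In all three examples the barred coefficients vanish and $R=0$, so
Assumption~\ref{a1} holds.

\emph{Example 1: stabilizable, but with no solution.} Take $dx_t=u_t\,dt$ with
$n=m=1$ and $Q=1$. Every gain is observable, and $u=-x$ is stabilizing. But
$\Upsilon_1=0$ and $\Delta_1=1$ for every $\bP$, so \eqref{are} has no
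solution. Thus necessity fails in both Theorem 3 and Theorem 4 of \cite{qz},
and the kernel condition cannot be removed from Theorem~\ref{t1}. The proof in
\cite{qz} uses a regular solution of the Riccati differential equation, which
Lemma 1 there assumes and which does not exist in this example.

\emph{Example 2: a unique solution, but not stabilizable.} Take
$x=(\alpha,\beta)'$, $Q=\operatorname{diag}(1,0)$ and
\[
d\alpha_t=-\alpha_t\,dt+(\beta_t+u_t)\,dW_t,\qquad d\beta_t=2\beta_t\,dt .
\]
No control affects $\beta$, so the system is not stabilizable. It is exactly
observable, even on each interval $[0,T]$ with $T>0$. Indeed, if $u=0$ and the
output vanishes there, then $\alpha=0$. Its quadratic variation
$\int_0^T\beta_t^2dt$ then vanishes too, and $x_0=0$.

Let $p$ be the upper left entry of $P_1$. Then $\Upsilon_i=p$, $M_i=(0,p)$ and
\[
C_i'P_1C_i=\operatorname{diag}(0,p)=M_i'\Upsilon_i^\dag M_i .
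\]
The regularity condition always holds, and \eqref{are} reduces to
$Q+A'P_i+P_iA=0$ with $A=\operatorname{diag}(-1,2)$. Its only solution is
\[
P_1=P_2=\operatorname{diag}(1/2,0)\ge0 .
\]
Thus sufficiency fails in Theorem 3 of \cite{qz}. The controller \eqref{ctrl}
is $u=-\beta$, which hides the unstable mode from the cost. This gain is not
detectable, contrary to part 1) of Lemma 3 in \cite{qz}. Hence exact
detectability alone is not enough in Theorem~\ref{t1}.

\emph{Example 3: a singular case covered by Theorem \ref{t1}.} Take
$dx_t=u_t\,dt+u_t\,dW_t$ with $n=m=1$ and $Q=1$. Every gain is observable. The
ARE has no solution with $P_1=0$, and for $P_1>0$ it reads $P_i^2=P_1$. Its
only positive semi-definite solution is $\bP=(1,1)$, which satisfies
\eqref{ker}. The controller is $u=-x$, and $E|x_t|^2=e^{-t}E|x_0|^2$.

\section{Conclusions}

For positive definite control weights, the stabilization criterion of Qi and
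Zhang follows from one It\^o identity, the maximization of a trace over a
compact set, and one contraction estimate. For singular control weights the
criterion is false as stated. The same proof shows that it is restored by
requiring detectability of every gain and a subsolution that satisfies
\eqref{ker}. The examples show that neither requirement can be dropped.

\section*{Appendix A: Proof of Lemma \ref{l1}}
\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis. Choose a stabilizing control for
each of the $2n$ initial states $\sigma e_j$, $e_j$. Denote the trajectories
by $x^k$ and their costs by $J^k_T$, and fix $T$ with
$\sum_kE|x_T^k|^2\le\frac12$.

Let $\bP$ be any subsolution, and sum \eqref{diss} over $k$. By \eqref{test}
and $\bP\le(\tr\bP)\bI$,
\[
\tr\bP\le\sum_kJ_T^k+\tfrac12\tr\bP .
\]
Hence $\bP\ge0$ has trace at most $2\sum_kJ_T^k$.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{l2}}
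\begin{proof}
Put $F_i=A_i+B_iK_i$. Take $\lambda\ge2$ so large that
\[
G_i=\int_0^\infty e^{-\lambda t}e^{tF_i'}\Delta_ie^{tF_i}dt
\]
converges for $i=1,2$. The matrices $\Delta_i$ are positive semi-definite and
not both zero, so $\bG\ge0$ and $\bG\ne0$. Integration by parts gives
\[
F_i'G_i+G_iF_i=\lambda G_i-\Delta_i .
\]
By \eqref{ker} there is $\varepsilon\in(0,1]$ with
$\varepsilon B_i'G_iB_i\le\Upsilon_i$ for $i=1,2$. Set $\bH=\varepsilon\bG$.

Write $w=v-K_ia$, so that $A_ia+B_iv=F_ia+B_iw$. Adding $\bH$ to $\bP$ can
only increase the last term of \eqref{form}. We discard this increase, and use
\eqref{square} and $2a'G_iB_iw\ge-a'G_ia-w'B_i'G_iB_iw$. This gives
\begin{align*}
&\Lambda_i(\bP+\bH;a,v)\\
&\quad\ge a'\Delta_ia+w'\Upsilon_iw+2\varepsilon a'G_i(F_ia+B_iw)\\
&\quad\ge(1-\varepsilon)a'\Delta_ia+w'(\Upsilon_i-\varepsilon B_i'G_iB_i)w\\
&\qquad+\varepsilon(\lambda-1)a'G_ia\\
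&\quad\ge a'H_ia.\qedhere
\end{align*}
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{l3}}
\begin{proof}
We use repeatedly that $q(a+b)\le2q(a)+2q(b)$ for a nonnegative quadratic form
$q$. The constants $c,c_1,c_2$ below do not depend on $t$.

First let $u=Lx$. By \eqref{ito} with zero weights,
$\frac{d}{dt}V_{\bH}(x_t)=V_{\mathcal L\bH}(x_t)$ for a linear operator
$\mathcal L$ on pairs. Hence
$V_{\bH}(x_{t+s})=V_{e^{s\mathcal L}\bH}(x_t)$. It follows that there are
pairs $\bX(s)$ and $\bG(s)$, independent of $t$ and of the trajectory, with
\[
E|x_{t+s}|^2=V_{\bX(s)}(x_t),\qquad
\int_t^{t+s}\ell_r\,dr=V_{\bG(s)}(x_t).
\]
By \eqref{test} these pairs are positive semi-definite and $\bG(s)$ is
nondecreasing. So $\ker G_i(s)$ equals a fixed subspace $N_i$ for all large
$s$.

For $a\in N_i$, the initial state $\sigma a$ (if $i=1$) or $a$ (if $i=2$) has
$J=0$. Detectability gives $a'X_i(s)a\to0$. Since $N_i$ has finite dimension,
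we can fix $T>0$ such that $\ker G_i(T)=N_i$ and $a'X_i(T)a\le\frac18|a|^2$ on
$N_i$, for both $i$. Split an arbitrary vector along $N_i$ and $N_i^\perp$. As
$G_i(T)$ is positive definite on $N_i^\perp$, we obtain
$\bX(T)\le\frac14\bI+c\,\bG(T)$. That is,
\begin{equation}\label{contract}
E|x_{t+T}|^2\le\tfrac14E|x_t|^2+c\int_t^{t+T}\ell_r\,dr .
\end{equation}

Now let $u=Lx+w$. On $[t,t+T]$, let $y$ be the trajectory with control $Ly$
and $y_t=x_t$. Then $x-y$ solves \eqref{sys} with control $L(x-y)+w$ and
starts at $0$. By It\^o's formula and Gronwall's inequality,
\[
\sup_{t\le r\le t+T}E|x_r-y_r|^2\le c_1\int_t^{t+T}E|w_r|^2dr .
\]
Applying \eqref{contract} to $y$, we get
\[
E|x_{t+T}|^2\le\tfrac12E|x_t|^2+c_2\int_t^{t+T}(\ell_r+E|w_r|^2)\,dr .
\]
The integral tends to $0$ by hypothesis, and $E|x_t|^2$ is locally bounded.
Hence $E|x_t|^2\to0$.

Finally, for a stabilizing gain we have $\bX(s)\to0$. So
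$\bX(s)\le\frac12\bI$ for some $s$, and the decay is exponential.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{t1}}
\begin{proof}
``Sufficiency'': Let \eqref{sys} be stabilizable, and let $\bP^0$ be a
subsolution satisfying \eqref{ker}. By Lemma~\ref{l1}, the subsolutions
$\bP\ge\bP^0$ form a nonempty compact set. Choose one of maximal trace. It
satisfies \eqref{ker}, because $\Upsilon_i$ increases with $\bP$. By
Lemma~\ref{l2} it solves \eqref{are}.

``Necessity'': Let $\bP\ge0$ be any solution of \eqref{are}. For an arbitrary
control put $w=u-Kx$. By \eqref{ito} and \eqref{square},
\begin{align}\label{verif}
J_T+V_{\bP}(x_T)={}&V_{\bP}(x_0)\notag\\
&+\int_0^T\sum_iE\big[w_t^{(i)\prime}\Upsilon_iw_t^{(i)}\big]dt .
\end{align}
For $u=Kx$ this gives $J\le V_{\bP}(x_0)$. By Lemma \ref{l3}, the gain $K$ is
exponentially stabilizing.

Next we check that $\bP$ satisfies \eqref{ker}; this step is needed only for
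singular weights. Let $\Upsilon_iv=0$ and $s>0$. Form a gain $L$ by replacing
$K_i$ with $K_i+sv(B_iv)'$. For $u=Lx$ the integral in \eqref{verif} still
vanishes, so $L$ is stabilizing by Lemma~\ref{l3}. The vector
$E[\sigma x_t^{(1)}]$ (if $i=1$) or $Ex_t$ (if $i=2$) solves
$\dot z=(A_i+B_iL_i)z$, and its initial value is arbitrary. Hence $A_i+B_iL_i$
is Hurwitz, and
\[
\tr(A_i+B_iK_i)+s|B_iv|^2<0\quad\text{for all }s>0 .
\]
Therefore $B_iv=0$.

``Optimality and uniqueness'': Let $T\to\infty$ in \eqref{verif}. Every
stabilizing control has $J\ge V_{\bP}(x_0)$, with equality for $u=Kx$. Thus,
for every solution $\bP\ge0$, the number $V_{\bP}(x_0)$ is the minimum of $J$
over stabilizing controls. By \eqref{test}, $\bP$ is unique.

A control with $E\int_0^\infty|u_t|^2dt<\infty$ either has $J=\infty$ or is
stabilizing, by Lemma \ref{l3} with $L=0$. So it also has $J\ge V_{\bP}(x_0)$.

Finally, if $V_{\bP}(x_0)=0$, then $u=Kx$ has $J=0$. When $K$ is observable
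this forces $x_0=0$, and so $\bP>0$.
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{t3}}
\begin{proof}
Let $\bP$ be the positive definite solution and $K$ its gain. Until the last
paragraph, all trajectories have $u=Kx$. By \eqref{verif},
$J_T+V_{\bP}(x_T)=V_{\bP}(x_0)$. So $J<\infty$ and $E|x_t|^2$ is bounded.

By convexity, $\bP/2$ is a subsolution. It satisfies \eqref{ker}. Indeed, if
$(R_i+\frac12D_i'P_1D_i)v=0$, then $R_iv=0$ and $D_iv=0$. The regularity
condition for $\bP$ then gives $0=M_i'v=P_iB_iv$, so $B_iv=0$.

Let $\mathcal S$ be the set of subsolutions $\bS\ge\bP/2$ such that
\begin{equation}\label{side}
V_{\bS-\bP/2}(x_t)\to0\quad\text{along every trajectory.}
\end{equation}
Condition \eqref{side} defines an affine subspace of pairs, so $\mathcal S$ is
closed. It contains $\bP/2$. It is bounded, since for $\bS\in\mathcal S$ and
$T\to\infty$ inequality \eqref{diss} gives
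\[
V_{\bS}(x_0)\le J_T+\tfrac12V_{\bP}(x_T)+o(1)\le V_{\bP}(x_0)+o(1).
\]
Choose $\bS\in\mathcal S$ of maximal trace. It inherits \eqref{ker} from
$\bP/2$.

Suppose that $\bS$ does not solve \eqref{are}, and take $\bH$ from
Lemma~\ref{l2} applied to $\bS$. The function
$g_t=\sum_iE\Lambda_i(\bS;x_t^{(i)},u_t^{(i)})$ is nonnegative, and it is
integrable on $[0,\infty)$ by \eqref{ito}. Subtract the identities \eqref{ito}
for $\bS+\bH$ and for $\bS$. By \eqref{up}, for almost every $t$,
\[
\tfrac{d}{dt}V_{\bH}(x_t)\ge V_{\bH}(x_t)-g_t .
\]
Since $V_{\bH}(x_t)$ is bounded, it follows that
\[
0\le V_{\bH}(x_t)\le\int_t^\infty e^{t-r}g_r\,dr\to0 .
\]
Thus $\bS+\bH\in\mathcal S$, which contradicts the choice of $\bS$.

Hence $\bS$ is a positive definite solution, and $\bS=\bP$ by uniqueness. Now
\eqref{side} says that $V_{\bP}(x_t)\to0$, so $K$ is stabilizing. The decay is
exponential by Lemma~\ref{l3}. The optimality statements follow from
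\eqref{verif} and Lemma~\ref{l3} with $L=0$, as in Appendix D.
\end{proof}

\begin{thebibliography}{99}
\bibitem{qz} Q. Qi and H. Zhang, ``Stabilization control for linear
continuous-time mean-field systems,'' arXiv:1608.06475.

\bibitem{qzw} Q. Qi, H. Zhang, and Z. Wu, ``Stabilization control for linear
continuous-time mean-field systems,'' \emph{IEEE Trans. Autom. Control},
vol.~64, 2019.

\bibitem{yong} J. Yong, ``Linear-quadratic optimal control problems for
mean-field stochastic differential equations,'' \emph{SIAM J. Control Optim.},
vol.~51, 2013.

\bibitem{hly} J. Huang, X. Li, and J. Yong, ``A linear-quadratic optimal
control problem for mean-field stochastic differential equations in infinite
horizon,'' \emph{Math. Control Relat. Fields}, vol.~5, 2015.

\bibitem{syz} J. Sun, L. Yuan, and X. Zuo, ``Stabilizability for mean-field
stochastic linear systems,'' arXiv:2612.42265.

\bibitem{acmz} M. Ait Rami, X. Chen, J. B. Moore, and X. Y. Zhou,
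``Solvability and asymptotic behavior of generalized Riccati equations arising
in indefinite stochastic LQ controls,'' \emph{IEEE Trans. Autom. Control},
vol.~46, 2001.

\bibitem{sy} J. Sun and J. Yong, ``Stochastic linear quadratic optimal control
problems in infinite horizon,'' \emph{Appl. Math. Optim.}, vol.~78, 2018.

\bibitem{lqz} H. Li, Q. Qi, and H. Zhang, ``Stabilization control for It\^o
stochastic system with indefinite state and control weight costs,''
arXiv:1908.07684.

\bibitem{wonham} W. M. Wonham, ``On a matrix Riccati equation of stochastic
control,'' \emph{SIAM J. Control}, vol.~6, 1968.

\bibitem{dammbook} T. Damm, \emph{Rational Matrix Equations in Stochastic
Control}. Springer, 2004.

\bibitem{az} M. Ait Rami and X. Y. Zhou, ``Linear matrix inequalities, Riccati
equations, and indefinite stochastic linear quadratic controls,'' \emph{IEEE
Trans. Autom. Control}, vol.~45, 2000.

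\bibitem{yzz} D. D. Yao, S. Zhang, and X. Y. Zhou, ``Stochastic
linear-quadratic control via semidefinite programming,'' \emph{SIAM J. Control
Optim.}, vol.~40, 2001.

\bibitem{damm} T. Damm, ``On detectability of stochastic systems,''
\emph{Automatica}, vol.~43, 2007.

\bibitem{zc} W. Zhang and B.-S. Chen, ``On stabilizability and exact
observability of stochastic systems with their applications,''
\emph{Automatica}, vol.~40, 2004.

\bibitem{zzc} W. Zhang, H. Zhang, and B.-S. Chen, ``Generalized Lyapunov
equation approach to state-dependent stochastic stabilization/detectability
criterion,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.

\bibitem{willems} J. C. Willems, ``Least squares stationary optimal control
and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control},
vol.~16, 1971.

\bibitem{ae} M. Ait Rami and L. El Ghaoui, ``LMI optimization for nonstandard
Riccati equations arising in stochastic control,'' \emph{IEEE Trans. Autom.
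Control}, vol.~41, 1996.

\bibitem{du} K. Du, ``Solvability conditions for indefinite linear quadratic
optimal stochastic control problems and associated stochastic Riccati
equations,'' arXiv:1402.1483.

\bibitem{am} B. D. O. Anderson and J. B. Moore, ``Detectability and
stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J.
Control Optim.}, vol.~19, 1981.

\bibitem{lwzd} Z.-Y. Li, Y. Wang, B. Zhou, and G.-R. Duan, ``On unified
concepts of detectability and observability for continuous-time stochastic
systems,'' \emph{Appl. Math. Comput.}, vol.~217, 2010.
\end{thebibliography}

\end{document}
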